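# Extended Formulations of the Sum-of-Squares Tests for Quartically Regularized Cubic Models Need Blocks of Quadratic Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third-order Newton method of Cai, Zhu, Cartis, and Zardini uses quadratic regularization so that its semidefinite programs have blocks of order $n+1$. The sum-of-squares (SOS) programs used with quartic regularization have blocks of order $n^2$. Since their quartic term is only a multiple of $\|s\|^4$, one might hope to reformulate them with small blocks. We rule this out for extended formulations, that is, semidefinite descriptions in which the model coefficients enter affinely.

Every such description of the SOS test needs a block of order at least $\binom{\lfloor n/2\rfloor+2}{2}$, regardless of the number of blocks. This is more than a quarter of the order needed for an arbitrary quartic. The SOS-convexity test needs order at least $n^2/32$. With polynomially many blocks, order $n^2/\operatorname{polylog}(n)$ remains necessary even if the regularization weight may be inflated by a polylogarithmic factor. To prove this, we determine, up to logarithmic factors, the best bound that polynomially many blocks of order $2\le k\le n^2$ can certify on the norm of a Gaussian third-order tensor. It is $n^{3/2}(k\min\{k,n\})^{-1/4}$.

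## 1. Introduction

Third-order methods for the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x)$$
compute their steps from the cubic Taylor polynomial
$$\psi(s)=f(x)+b^\top s+\tfrac12 s^\top Hs+\tfrac16T[s]^3,$$
where $b$, $H$, and $T$ are the first three derivatives of $f$ at $x$. This polynomial is usually unbounded below, so it is regularized.

The AR3 method [7] uses $\psi(s)+\frac\sigma4\|s\|^4$. Several approaches treat this quartic model by semidefinite programming (SDP). One can test whether it is SOS-convex, and so select a convexifying weight $\sigma$ [1, 24]. One can also test whether it is SOS after subtracting a constant, and so bound its minimum [25]. The standard programs for these tests have positive semidefinite (PSD) blocks of order $n(n+1)$ and $\binom{n+2}2$, respectively.

The ALMTON method of Cai, Zhu, Cartis, and Zardini [9] instead adds a Levenberg–Marquardt (LM) term $\sigma\|s\|^2$. A strict local minimizer of the resulting cubic is found from two blocks of order $n+1$ [2, 19]. The evaluation bound in [9] is $O(\epsilon^{-2})$, compared with $O(\epsilon^{-4/3})$ for AR3, and the smaller SDP is a main reason given for accepting this loss.

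However, the size comparison in [9] is with a *generic* quartic. For generic quartics, Averkov [4], extending Fawzi [10], proved that order $\binom{n+2}2$ is necessary. Regularized cubics form a slice of dimension $O(n^3)$ in a cone of dimension $\Theta(n^4)$, and slices can be much simpler. If $T=0$, the S-lemma tests nonnegativity of the quartic model with blocks of order at most $n+2$. Blocks of order $O(n)$ also suffice for the relaxation in [23], where the tensor term is replaced by a multiple of $\|s\|^3$. We ask whether a similar reduction is possible with the true tensor term.

### 1.1 Contributions and organization

Our first result is a negative answer for exact extended formulations (Theorem 3.3). For $n\ge6$, and with any number of blocks and auxiliary variables, the SOS test needs a block of order greater than $\frac14\binom{n+2}2$. The SOS-convexity test needs order at least $n^2/32$.

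| $n$ | ALMTON step | SOS test: lower bound | SOS test: standard program |
|---|---|---|---|
| 10 | 11 | 21 | 66 |
| 20 | 21 | 66 | 231 |
| 100 | 101 | 1326 | 5151 |

Our second result quantifies what smaller blocks lose. For $2\le k\le n^2$, the best bound on the norm of a Gaussian tensor that can be certified by polynomially many blocks of order $k$ is
$$\Lambda(n,k):=\frac{n^{3/2}}{(k\min\{k,n\})^{1/4}},\tag{1.1}$$
up to logarithmic factors (Theorems 4.3 and 4.5). This has two consequences.

- A formulation with $m$ blocks that reproduces either test up to a factor $\gamma$ in the weight needs block order $\Omega\big(n^2/(\gamma^2\log^{10}(2mn))\big)$. This holds already for $b=0$ and $H=I$ (Corollary 4.6).
- The backstop $\alpha_{LM}$ of [9, 19] is a weight that guarantees a local minimizer. For Gaussian $T$ and $H=0$, it is too large by a factor of order $n^{1/4}$. Among rules that cover all unit gradients and use polynomially many blocks of order $O(n)$, it is nevertheless optimal within a factor $O(\log n)$ (Corollary 4.8).

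The closest work on approximation is that of Fawzi [11] and Song and Parrilo [20], who use hypercontractivity to study small-block approximations of the PSD cone. Our argument for $k\le n$ is a tensor analogue of theirs. Its scaling $n^{3/2}k^{-1/2}$ reaches the degree-four SOS value $\widetilde\Theta(n^{3/4})$ of Hopkins, Shi, and Steurer [13] already at $k=n^{3/2}$. To reach $k=n^2$ we prove a one-sided inequality for matrix Gaussian chaos (Lemma 4.1). The general SDP lower bounds of [15, 16] concern a different question, the total size of relaxations for constraint satisfaction problems.

Section 2 defines the class of formulations and states its limits. Section 3 treats exact formulations, Section 4 treats approximate ones, and Section 5 concludes.

## 2. Preliminaries and Notation

**Norms and tensors.** We write $\mathbb S^k$ and $\mathbb S^k_+$ for the real symmetric and PSD matrices of order $k$, and $\langle A,B\rangle=\operatorname{Tr}(AB)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. For a third-order tensor,
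$$\|T\|:=\max_{\|x\|=\|y\|=\|z\|=1}|T[x,y,z]|.$$
If $T$ is symmetric, the maximum is attained with $x=y=z$ [5]. The letter $C$ denotes a positive absolute constant that may change between occurrences.

**Polynomials.** A polynomial $p$ is SOS if it is a sum of squares of real polynomials. It is SOS-convex if $v^\top\nabla^2p(s)v$ is SOS in $(s,v)$.

**Gaussian tensors.** Let $Z\in\mathbb R^{n\times n\times n}$ have independent standard normal entries. We set $G:=6^{-1/2}\sum_\pi Z^\pi$, where $\pi$ runs over the six permutations of the modes. Standard estimates give $\|G\|=\Theta(\sqrt n)$ with probability tending to one.

### 2.1 Extended formulations

**Definition 2.1.** Let $m,k\ge1$. A subset $\mathcal K$ of a finite-dimensional real vector space has an *$(m,k)$-formulation* if
$$\mathcal K=\{\psi:\ \exists\, y \text{ with } (\psi,y)\in\mathcal V \text{ and } \mathcal A_j(\psi,y)\succeq0,\ j=1,\dots,m\}.$$
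Here $\mathcal V$ is an affine subspace, and each $\mathcal A_j$ is an affine map into the symmetric matrices of some order at most $k$. The dimension of $y$ is unrestricted.

**Remark 2.2 (Scope).** The Gram-matrix programs for the two tests have this form once the weight or the lower bound is fixed. The definition excludes programs in which model coefficients multiply decision variables, as they do in the step SDP of ALMTON. Our theorems do not rule out small programs of that kind for quartic models, and they are not running-time lower bounds for arbitrary algorithms.

We use the factorization theorem of [12], with a normalization of the factors in the spirit of [8].

**Lemma 2.3 (Normalized factorization).** *Let $\mathcal K\neq\emptyset$ have an $(m,k)$-formulation, and set $R:=(m+1)k$. Let $(f_\omega)_{\omega\in\Omega}$ be a finite family of affine functions that are nonnegative on $\mathcal K$. There are $A_j(\psi),B_j(\omega)\in\mathbb S^k_+$ such that, for all $\psi\in\mathcal K$ and $\omega\in\Omega$,*
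$$f_\omega(\psi)=\sum_{j=0}^m\langle A_j(\psi),B_j(\omega)\rangle,\tag{2.1}$$
$$\mathbb E_\omega B_j(\omega)\preceq I,\qquad B_j(\omega)\preceq RI,\qquad \sum_j\operatorname{Tr}A_j(\psi)\le2\max_\omega f_\omega(\psi).\tag{2.2}$$
*Here $\mathbb E_\omega$ is the uniform average over $\Omega$.*

*Proof.* See Appendix A. ∎

### 2.2 Standard probabilistic bounds

We use the following facts.

- **(F1)** If $h:\{\pm1\}^N\to\mathbb R$ has Fourier coefficients $\hat h(S)$ and $1<p\le2$, then $\sum_S(p-1)^{|S|}\hat h(S)^2\le(\mathbb E|h|^p)^{2/p}$ [17].
- **(F2)** If $X_i\in\mathbb S^N$ are fixed and $\varepsilon_i$ are independent uniform signs, then $\mathbb E\|\sum_i\varepsilon_iX_i\|\le(2\log(2N)\sum_i\|X_i\|^2)^{1/2}$ [21].
- **(F3)** Let $g\in\mathbb R^N$ be standard Gaussian. A $1$-Lipschitz function of $g$ exceeds its mean by $u>0$ with probability at most $e^{-u^2/2}$, and $\mathbb P(\|g\|^2<N/2)\le e^{-N/16}$. A $p\times p$ standard Gaussian matrix $S$ satisfies $\mathbb E\|S\|\le2\sqrt p$ and $\mathbb E\|S\|^4\le Cp^2$. See, for example, [22].

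## 3. Block Order of Exact Formulations

The construction rests on an observation about complex vectors. A sesquilinear form in $(x,y)$ is linear in the products $x_a\bar y_b$, but its squared modulus is a Hermitian form in the products $x_ay_b$. On the curve $x_a=y_a=\zeta^a$, the first family spans quadratically many functions of $\zeta$, while the second spans only linearly many. We can therefore correct the quartic part of the square while hardly changing its values on the curve.

Fix $t\ge1$. For complex coefficients $c=(c_{ab})$, indexed by $a,b\ge0$ with $a+b\le t$, put
$$p_c(\zeta):=\sum_{a,b} c_{ab}\zeta^a\bar\zeta^b,\qquad x(\zeta):=(\zeta,\dots,\zeta^t),\qquad y(\zeta):=(1,\zeta,\dots,\zeta^t).$$
We identify $\mathbb C^j$ with $\mathbb R^{2j}$.

**Lemma 3.1 (Squares with a radial leading term).** *Let $\|c\|\le1$. For each $\delta\in(0,1]$ there is an SOS polynomial on $\mathbb R^{2t}\times\mathbb R^{2t+2}$ of the form*
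$$P_{c,\delta}(x,y)=\|x\|^2\|y\|^2+y^\top\big(D(x)+Q\big)y,\tag{3.1}$$
*with $Q$ and $D(x)$ symmetric and $D$ linear in $x$, such that*
$$\lim_{\delta\to0}\delta^{-2t}P_{c,\delta}\big(x(\delta\zeta),y(\delta\zeta)\big)=|p_c(\zeta)|^2\qquad\text{for all }\zeta\in\mathbb C.\tag{3.2}$$

*Proof.* Use complex coordinates $x_1,\dots,x_t$ and $y_0,\dots,y_t$, with the conventions $x_0=1$ and $y_j=0$ for $j>t$. Put $\tilde c_{ab}:=\delta^{t-a-b}c_{ab}$ for $a+b\le t$, and $\tilde c_{ab}:=0$ otherwise. Define
$$q:=\sum_{a,b\ge0}\tilde c_{ab}x_a\bar y_b,\qquad u:=(x_ay_b-y_{a+b})_{1\le a\le t,\ 0\le b\le t}.$$
The part of $|q|^2$ that has degree two in $x$ is
$$\Big|\sum_{a\ge1,\,b\ge0}\tilde c_{ab}x_a\bar y_b\Big|^2=(x\otimes y)^*M(x\otimes y),\qquad M_{(a',b),(a,b')}:=\tilde c_{ab}\,\overline{\tilde c_{a'b'}}.$$
The matrix $M$ is Hermitian, and $\|M\|\le\|M\|_F\le\|\tilde c\|^2\le1$. Hence
$$P_{c,\delta}:=|q|^2+u^*(I-M)u$$
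is SOS. It is a quadratic form in $y$ and has degree at most two in $x$. Its part of degree two in $x$ is $\|x\otimes y\|^2$, because the two terms containing $M$ cancel. This proves (3.1).

At $(x(\delta\zeta),y(\delta\zeta))$ we have $q=\delta^tp_c(\zeta)$. The entries of $u$ with $a+b\le t$ vanish there, and the others are $O(\delta^{t+1})$. Since $\|I-M\|\le2$, (3.2) follows. ∎

The next lemma is Averkov's Ramsey argument [4], which we include for completeness.

**Lemma 3.2 (Ramsey obstruction).** *For all $m,k\ge1$ there is $N$ with the following property. If $|\Omega|\ge N$, there are no matrices $A_j(E),B_j(\zeta)\in\mathbb S^k_+$, indexed by $0\le j\le m$, the $k$-subsets $E\subset\Omega$, and $\zeta\in\Omega$, such that*
$$\sum_j\langle A_j(E),B_j(\zeta)\rangle=0\iff\zeta\in E.$$

*Proof.* Suppose that such matrices exist. Put $U_j(E):=\sum_{\zeta\in E}\operatorname{range}B_j(\zeta)$, and color $E$ by $(\dim U_j(E))_{j}$. There are at most $(k+1)^{m+1}$ colors. For large $N$, Ramsey's theorem gives a $(k+1)$-set $W$ whose $k$-subsets all have the same color.

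Since $\dim U_j(W)\le k$, some $k$-subset $E\subset W$ has $U_j(E)=U_j(W)$. By equality of dimensions, every $k$-subset does. Now fix $E\subset W$. Each $A_j(E)$ vanishes on $U_j(E)=U_j(W)$. Thus the sum also vanishes at the point of $W\setminus E$, a contradiction. ∎

**Theorem 3.3 (Quadratic block order).** *Let $n\ge6$ and $\sigma>0$. Let $\mathcal K$ be a set of polynomials of degree at most three on $\mathbb R^n$ that has an $(m,k)$-formulation. Write $\psi_\sigma:=\psi+\frac\sigma4\|s\|^4$.*

*(i) If $\{\psi:\psi_\sigma\text{ is SOS}\}\subseteq\mathcal K\subseteq\{\psi:\psi_\sigma\ge0\}$, then*
$$k\ge\binom{\lfloor n/2\rfloor+2}{2}>\frac14\binom{n+2}2.$$

*(ii) If $\{\psi:\psi_\sigma\text{ is SOS-convex}\}\subseteq\mathcal K\subseteq\{\psi:\psi_\sigma\text{ is convex}\}$, then*
$$k\ge\binom{\lfloor (n-2)/4\rfloor+2}{2}\ge\frac{n^2}{32}.$$

*Proof.* In each case we construct polynomials $\psi^{c,\delta}\in\mathcal K$ and affine functions $f_{\zeta,\delta}$, nonnegative on $\mathcal K$, such that
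$$\lim_{\delta\to0}f_{\zeta,\delta}(\psi^{c,\delta})=|p_c(\zeta)|^2\qquad(\|c\|\le1,\ \zeta\in\mathbb C).\tag{3.3}$$

**Case (i).** Rescale so that $\sigma=4$, and let $t=\lfloor n/2\rfloor$. Write $s=(x,x')$ with $x\in\mathbb R^{2t}$. By (3.1),
$$\psi^{c,\delta}(s):=P_{c,\delta}\big(x,(1,x)\big)-\|x\|^4$$
has degree at most three, where $(1,x)\in\mathbb C^{t+1}$. It belongs to $\mathcal K$, because $P_{c,\delta}$ and $\|s\|^4-\|x\|^4$ are SOS. The functions $f_{\zeta,\delta}(\psi):=\delta^{-2t}\psi_\sigma(x(\delta\zeta),0)$ satisfy (3.3).

**Case (ii).** Rescale so that $\sigma=1$, and let $t=\lfloor(n-2)/4\rfloor$. Write $s=(x,x')$ and $v=(y',y)$, with $x,y'\in\mathbb R^{2t}$ and $x',y\in\mathbb R^{n-2t}$. Since $n-2t\ge2t+2$, we can pad $D$, $Q$, and $y(\zeta)$ with zeros. The polynomial (3.1) remains SOS. Set
$$\psi^{c,\delta}(s):=\tfrac12x'^\top\big(D(x)+Q\big)x'+\tfrac\kappa2\|x\|^2.$$
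The Hessian form of $\frac14\|s\|^4$ is $\|s\|^2\|v\|^2+2(s^\top v)^2$. Therefore
$$\begin{aligned}v^\top\nabla^2\psi^{c,\delta}_\sigma(s)v={}&P_{c,\delta}(x,y)+\|x'y^\top+D(y')\|_F^2+\big(\kappa\|y'\|^2-\|D(y')\|_F^2\big)\\&+\|s\|^2\|y'\|^2+2(s^\top v)^2.\end{aligned}$$
For large $\kappa$ every term is SOS, so $\psi^{c,\delta}\in\mathcal K$. When $x'=0$ and $y'=0$, only the first term remains. Thus (3.3) holds for
$$f_{\zeta,\delta}(\psi):=\delta^{-2t}v^\top\nabla^2\psi_\sigma(s)v,\qquad s=(x(\delta\zeta),0),\quad v=(0,y(\delta\zeta)).$$

**Both cases.** Suppose that $k<\binom{t+2}2$. The $\binom{t+2}2$ functions $\zeta^a\bar\zeta^b$ with $a+b\le t$ are linearly independent. Select $k+1$ of them. Their evaluation determinant at $k+1$ points is a nonzero polynomial in the real coordinates of those points. Hence there is a set $\Omega\subset\mathbb C$, of the size $N$ given by Lemma 3.2, on which all these determinants are nonzero. For each $k$-subset $E\subset\Omega$, there is then a unit vector $c(E)$ such that $p_{c(E)}$ vanishes on $E$ and nowhere else in $\Omega$.

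Apply Lemma 2.3 to $(f_{\zeta,\delta})_{\zeta\in\Omega}$ for each $\delta$. By (2.2) and (3.3), the finitely many factors $A_j(\psi^{c(E),\delta})$ and $B_j(\zeta)$ stay bounded as $\delta\to0$. Passing to a convergent subsequence gives
$$|p_{c(E)}(\zeta)|^2=\sum_{j=0}^m\langle A_j(E),B_j(\zeta)\rangle$$
with factors in $\mathbb S^k_+$. This contradicts Lemma 3.2, so $k\ge\binom{t+2}2$. The remaining inequalities follow from $t\ge(n-1)/2$ in case (i) and $t\ge(n-5)/4$ in case (ii). ∎

## 4. Block Order of Approximate Formulations

Theorem 3.3 leaves open whether small blocks could reproduce the tests up to a moderate increase in $\sigma$. We address this in four parts, assuming $n\ge12$ throughout.

**Part 1. A one-sided matrix inequality.** A nearly convex Gaussian matrix chaos has no large negative eigenvalue (Lemma 4.1).

**Part 2. A lower bound.** We apply this inequality to the factors of an arbitrary formulation (Lemma 4.2 and Theorem 4.3).

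**Part 3. A matching construction.** Partitioning the tensor attains the lower bound up to logarithmic factors (Lemma 4.4 and Theorem 4.5).

**Part 4. Regularization weights.** We convert norm bounds into bounds on $\sigma$ (Section 4.1).

For scalar convex functions of a Gaussian vector, the variance controls the lower tail [18]. The next lemma is a matrix statement of this kind. Its second step uses a matrix chain-rule inequality as in [14].

**Lemma 4.1 (Lower tail of a nearly convex matrix chaos).** *Let $0<\beta\le1$. For $1\le i,j\le N$, let $L_i,Q_{ij}\in\mathbb S^k$ with $Q_{ij}=Q_{ji}$ and $Q_{ii}=0$. Suppose that*
$$2\sum_iv_0^\top L_iv_i+\sum_{i,j}v_i^\top Q_{ij}v_j\ge-\|v_0\|^2-\beta\sum_{i\ge1}\|v_i\|^2\tag{4.1}$$
*for all $v_0,\dots,v_N\in\mathbb R^k$, and that*
$$\sum_{i,j}Q_{ij}^2\preceq\beta^2I.\tag{4.2}$$
*Let $g\in\mathbb R^N$ be standard Gaussian, and put $F:=2\sum_ig_iL_i+\sum_{i,j}g_ig_jQ_{ij}$. Then*
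$$\mathbb E\operatorname{Tr}e^{-\theta F}\le ke^{6\theta}\qquad\text{for }0\le\theta\le1/(4\beta).$$

*Proof.* Let $F_1$ and $F_2$ be the linear and quadratic parts of $F$, and put $U:=e^{-\theta F/2}$. Taking $v_i=g_iv_0$ in (4.1) gives $F\succeq-(1+\beta\|g\|^2)I$. By Duhamel's formula, $U$ and each of its derivatives are bounded by a polynomial times $e^{\|g\|^2/8}$. This justifies the integrations by parts and the differentiation below. Define
$$M:=\mathbb E\|U\|_F^2=\mathbb E\operatorname{Tr}e^{-\theta F},\qquad D:=\sum_i\mathbb E\|\partial_iU\|_F^2.$$

**Step 1.** We show that, for $0\le\rho\le1$,
$$-\mathbb E\operatorname{Tr}\big[(\rho F_1+F_2)e^{-\theta F}\big]\le3M+4\beta D.\tag{4.3}$$
Put $W_i:=\sum_j(g_j-\partial_j)Q_{ij}U$. Gaussian integration by parts in $g_i$ gives
$$\begin{aligned}\mathbb E\operatorname{Tr}[U(\rho F_1+F_2)U]={}&2\,\mathbb E\operatorname{Tr}\Big[2\rho\sum_iUL_i\,\partial_iU+\sum_{i,j}(\partial_iU)Q_{ij}\,\partial_jU\Big]\\&+2\sum_i\mathbb E\operatorname{Tr}[(\partial_iU)W_i].\end{aligned}$$
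Apply (4.1) to corresponding columns of $\rho U$ and of the $\partial_iU$. This bounds the first term below by $-2M-2\beta D$.

For scalar functions $u_j$, two integrations by parts give
$$\mathbb E\Big(\sum_j(g_j-\partial_j)u_j\Big)^2=\sum_j\mathbb Eu_j^2+\sum_{j,l}\mathbb E[\partial_lu_j\,\partial_ju_l]\le\sum_j\mathbb Eu_j^2+\sum_{j,l}\mathbb E(\partial_lu_j)^2.$$
Applying this to each entry of each $W_i$ and using (4.2) yields $\sum_i\mathbb E\|W_i\|_F^2\le\beta^2(M+D)$. The second term is therefore at least $-2\beta\sqrt{D(M+D)}\ge-\beta(M+2D)$. Since $\beta\le1$, (4.3) follows.

**Step 2.** Let $\phi(u):=e^{-\theta u/2}$. In an eigenbasis of $F$, the matrix $\partial_i\phi(F)$ is the entrywise product of $\partial_iF$ with the divided differences $\phi^{[1]}$ at pairs of eigenvalues. The same holds for $\phi^2$. A divided difference is an average of the derivative, and $(\phi')^2=-\frac\theta4(\phi^2)'$. Jensen's inequality thus gives $(\phi^{[1]})^2\le-\frac\theta4(\phi^2)^{[1]}$, and so
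$$\|\partial_iU\|_F^2\le-\tfrac\theta4\langle\partial_iF,\partial_ie^{-\theta F}\rangle.$$
Sum over $i$, integrate by parts, and use $\sum_i(g_i-\partial_i)\partial_iF=F_1+2F_2$. With (4.3) for $\rho=\frac12$, we obtain
$$D\le-\tfrac\theta2\,\mathbb E\operatorname{Tr}\big[(\tfrac12F_1+F_2)e^{-\theta F}\big]\le\tfrac32\theta M+\tfrac12D.$$
Hence $D\le3\theta M$. Now (4.3) for $\rho=1$ gives $M'(\theta)\le(3+12\beta\theta)M\le6M$. Since $M(0)=k$, the result follows. ∎

**Lemma 4.2 (Low-degree Fourier weight).** *Let $B:\{\pm1\}^N\to\mathbb S^k_+$ satisfy $\mathbb EB\preceq I$ and $B\preceq RI$. If $\ell\ge\max\{1,\log R\}$, then for every integer $r\ge0$,*
$$\sum_{|S|\le r}\hat B(S)^2\preceq8k\ell^rI.$$

*Proof.* Fix a unit vector $v$, and put $h:=Bv$. Then $\|h\|\le R$ and $\|h\|^2\le(\operatorname{Tr}B)\,v^\top Bv$. The Cauchy–Schwarz inequality gives $\mathbb E\|h\|\le\sqrt k$. For $p:=1+1/\ell$ it follows that $\mathbb E\|h\|^p\le e\sqrt k$. By (F1) and the reverse Minkowski inequality for the exponent $p/2\le1$,
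$$\ell^{-r}\sum_{|S|\le r}\|\hat B(S)v\|^2\le\sum_i(\mathbb E|h_i|^p)^{2/p}\le(\mathbb E\|h\|^p)^{2/p}\le e^2k\le8k.\qquad∎$$

**Theorem 4.3 (Lower bound on the certified norm).** *Let $\mathcal K$ be a set of symmetric tensors with an $(m,k)$-formulation, and put $\ell:=\log(2mkn)$. Suppose that $\|T\|\le\lambda$ for all $T\in\mathcal K$, where*
$$\lambda\le\frac{\Lambda(n,k)}{1300\,\ell^2}.$$
*Then $\mathbb P(G\in\mathcal K)\le2/n$.*

*Proof.* We may assume that $\mathcal K\ne\emptyset$. Let $d:=\lfloor n/3\rfloor$, so $d\ge\max\{4,n/4\}$. For $\omega=(x,y,z)\in\{\pm1\}^{3d}$ and $\alpha=(a,b,c)\in[d]^3$, put
$$\chi_\alpha(\omega):=x_ay_bz_c,\qquad T_\alpha:=T_{a,\,d+b,\,2d+c},\qquad g_\alpha:=G_\alpha.$$
The $g_\alpha$ are independent standard normal variables. The affine functions
$$f_\omega(T):=\lambda-d^{-3/2}\sum_\alpha T_\alpha\chi_\alpha(\omega)$$
take values in $[0,2\lambda]$ on $\mathcal K$. Lemma 2.3 provides factors with $\sum_j\operatorname{Tr}A_j(T)\le4\lambda$. The $B_j$ do not depend on $G$, and $\ell\ge\log(Rn)\ge1$.

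**A test function.** Set
$$\beta:=\frac1{4\ell},\qquad \varepsilon^2:=\frac{\beta}{8\ell^3\sqrt{k\min\{k,n\}}}.$$
If $k\le n$, let $J:=0$. If $k>n$, let $J_{\alpha\alpha'}:=1$ when $\alpha$ and $\alpha'$ agree in at most one position, and $J_{\alpha\alpha'}:=0$ otherwise. Define
$$\xi(\omega):=2\varepsilon\sum_\alpha g_\alpha\chi_\alpha+\varepsilon^2\sum_{\alpha,\alpha'}J_{\alpha\alpha'}g_\alpha g_{\alpha'}\chi_\alpha\chi_{\alpha'}.$$
This choice is modeled on a second-order truncation of pseudo-calibration [6]. For each $j$, the matrix $F^{(j)}:=\mathbb E_\omega[\xi B_j]$ has the form in Lemma 4.1, with
$$L_\alpha=\varepsilon\,\mathbb E_\omega[\chi_\alpha B_j],\qquad Q_{\alpha\alpha'}=\varepsilon^2J_{\alpha\alpha'}\,\mathbb E_\omega[\chi_\alpha\chi_{\alpha'}B_j].$$
We verify the two hypotheses of that lemma.

**Case 1: $k\le n$.** Here $Q_{\alpha\alpha'}=0$, so (4.2) holds. Lemma 4.2 gives $\sum_\alpha L_\alpha^2\preceq8k\ell^3\varepsilon^2I=\beta I$. The Cauchy–Schwarz inequality then yields (4.1).

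**Case 2: $k>n$.** The symmetric nonnegative matrix $\mathbf1\mathbf1^\top-J$ has row sums $3d-2\le n$. Hence $J\succeq\mathbf1\mathbf1^\top-nI$. Put $w_0:=B_j^{1/2}v_0$ and $w_\alpha:=\chi_\alpha B_j^{1/2}v_\alpha$. The left side of (4.1) is at least
$$\mathbb E_\omega\Big[\big\|w_0+\varepsilon\sum_\alpha w_\alpha\big\|^2-\|w_0\|^2-n\varepsilon^2\sum_\alpha\|w_\alpha\|^2\Big].$$
Since $\mathbb E_\omega B_j\preceq I$ and $n\varepsilon^2\le\beta$, (4.1) holds.

If $J_{\alpha\alpha'}=1$, then $\chi_\alpha\chi_{\alpha'}$ is a character of degree four or six. A character of degree four arises from at most $4d$ ordered pairs, and one of degree six from at most $8\le4d$. Lemma 4.2 therefore gives
$$\sum_{\alpha,\alpha'}Q_{\alpha\alpha'}^2\preceq32\,dk\ell^6\varepsilon^4I=\frac d{2n}\beta^2I,$$
which proves (4.2).

**The contradiction.** Apply Lemma 4.1 with $\theta=\ell$. Markov's inequality gives $\mathbb P(\lambda_{\min}(F^{(j)})<-7)\le ke^{-\ell}$. These probabilities sum to at most $1/n$. By (F3), the event $\|g\|^2<d^3/2$ has probability at most $e^{-d^3/16}\le1/n$.

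Suppose that none of these events occurs and that $G\in\mathcal K$. Orthogonality of characters gives $\mathbb E_\omega\xi=0$ and $\mathbb E_\omega[\xi\chi_\alpha]=2\varepsilon g_\alpha$. By (2.1),
$$-28\lambda\le\sum_j\langle A_j(G),F^{(j)}\rangle=\mathbb E_\omega[\xi f_\omega(G)]=-2\varepsilon d^{-3/2}\|g\|^2\le-\varepsilon d^{3/2}.$$
Thus $\lambda\ge\Lambda(n,k)/(224\sqrt{32}\,\ell^2)$. This contradicts the hypothesis, because $224\sqrt{32}<1300$. ∎

For the matching construction, we apply a variant of the degree-four certificate of [13] to rectangular pieces of the tensor. The random matrix involved is a partially transposed Wishart matrix, as in [3].

Regard $S\in\mathbb R^{p\times p\times r}$ as a $p^2\times r$ matrix. For $Y\in\mathbb S^{p^2}$, define $Y^\Gamma_{(a,b),(a',b')}:=Y_{(a,b'),(a',b)}$. Consider the following system in $Y$:
$$\begin{bmatrix}Y&S\\S^\top&\tau I\end{bmatrix}\succeq0,\qquad\tau I-Y^\Gamma\succeq0.\tag{4.4}$$

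**Lemma 4.4 (Certificate for one box).** *If (4.4) is feasible, then*
$$\tau\|x\|^2\|y\|^2+2S[x,y,z]+\tau\|z\|^2\tag{4.5}$$
*is SOS, and $S$ has tensor norm at most $\tau$. If $S$ has independent standard normal entries, $p\le n$, and $r\le p^2$, then with probability at least $1-n^{-4}$ the system is feasible for $\tau=C(p^2r)^{1/4}\sqrt{\log n}$.*

*Proof.* The quadratic forms of $Y$ and $Y^\Gamma$ agree at $x\otimes y$. Evaluating the two blocks at $(x\otimes y,z)$ and at $x\otimes y$, and adding, gives (4.5). The norm bound follows.

Let $\nu(S)$ be the infimum of the feasible $\tau$. Every larger $\tau$ is feasible, and $\nu$ is even and sublinear. Let $S_1,\dots,S_r$ be the $p\times p$ slices of $S$. Then $(SS^\top)^\Gamma=\sum_iX_i$, where $X_i$ acts on $p\times p$ matrices by $V\mapsto S_iV^\top S_i$. In particular, $\|X_i\|\le\|S_i\|^2$. The choice $Y=SS^\top/\tau$ shows that
$$\nu(S)^2\le\Big\|\sum_iX_i\Big\|\le\|S\|_F^2.$$
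Hence $\nu$ is $1$-Lipschitz.

For Gaussian $S$, the $X_i$ are independent with mean $I$. Symmetrization, (F2), (F3), and $r\le p^2$ give
$$\mathbb E\,\nu(S)^2\le r+C\sqrt{rp^2\log(2p^2)}\le C\sqrt{p^2r\log n}.$$
Gaussian concentration with $u=\sqrt{8\log n}$ completes the proof. ∎

**Theorem 4.5 (Matching upper bound).** *For $2\le k\le n^2$, there is a set $\mathcal K$ of symmetric tensors with a $(2n^3,k)$-formulation such that $\mathbb P(G\in\mathcal K)\ge1-1/n$ and*
$$\|T\|\le C\Lambda(n,k)\sqrt{\log n}\qquad\text{for all }T\in\mathcal K.$$

*Proof.* Let $p:=\lfloor\sqrt{k/2}\rfloor$ and $r:=\min\{n,p^2\}$. Then $p^2+r\le k$ and $p^2r\ge k\min\{k,n\}/64$. Cover $[n]^3$ by a grid of boxes of size $p\times p\times r$. The number of boxes is
$$N:=\lceil n/p\rceil^2\lceil n/r\rceil\le\min\{n^3,\ 8n^3/(p^2r)\}.$$

Introduce an auxiliary array on this grid, and impose (4.4) on every box with the value $\tau$ from Lemma 4.4. Let $X$ be the restriction of the array to $[n]^3$. Let $\mathcal K$ consist of the resulting tensors $T=6^{-1/2}\sum_\pi X^\pi$.

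Summing over boxes and applying the Cauchy–Schwarz inequality gives $\|X\|\le\tau\sqrt N$. Hence $\|T\|\le\tau\sqrt{6N}\le C\Lambda(n,k)\sqrt{\log n}$. For the probability bound, extend $Z$ to the grid by independent Gaussians and take a union bound over the boxes. ∎

### 4.1 Consequences for regularization weights

Consider the models
$$q_{T,\sigma}(s):=\tfrac12\|s\|^2+\tfrac16T[s]^3+\tfrac\sigma4\|s\|^4.$$
If $q_{T,\sigma}$ is convex, it is nonnegative, since it is stationary at the origin. The next result therefore covers approximate versions of both tests.

**Corollary 4.6 (Inflating the quartic weight).** *Let $\gamma\ge1$, and let $\mathcal K$ have an $(m,k)$-formulation. If*
$$\{T:q_{T,1}\text{ is SOS and SOS-convex}\}\subseteq\mathcal K\subseteq\{T:q_{T,\gamma}\ge0\},$$
*then*
$$k\ge\frac{n^2}{C\gamma^2\log^{10}(2mn)}.$$

*Proof.* We may assume that $k\le n^2$, so that $\log(2mkn)\le3\log(2mn)$. Apply Lemma 4.4 to the six tensors $Z^\pi$, with $p=r=n$ and $\tau=Cn^{3/4}\sqrt{\log n}$. Put $a:=\sqrt6\,\tau/2$ and $T:=G/a$. Adding the six polynomials (4.5) and dividing by $6\tau$ shows that, with probability at least $1-6n^{-4}$,
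$$\|x\|^2\|y\|^2+T[x,y,z]+\|z\|^2$$
is SOS.

Substituting $(s,v,v)$ and adding $2(s^\top v)^2$ gives the Hessian form of $q_{T,1}$. Substituting $(s,s,s)$, dividing by six, and adding $\frac13\|s\|^2+\frac1{12}\|s\|^4$ gives $q_{T,1}$ itself. Hence $\mathbb P(G\in a\mathcal K)>2/n$.

For any $T\in\mathcal K$, restrict $q_{T,\gamma}$ to a line on which $\|T\|$ is attained. The discriminant condition gives $\|T\|^2\le18\gamma$. Theorem 4.3, applied to $a\mathcal K$, now yields
$$n^{5/4}k^{-1/4}\le\Lambda(n,k)\le C\sqrt\gamma\,n^{3/4}\log^{5/2}(2mn).$$
Rearranging proves the claim. ∎

In particular, polynomially many blocks of order $O(n)$ force $\gamma=\Omega(\sqrt n/\log^5n)$.

We turn to quadratic regularization with $H=0$. Call $\sigma\ge0$ a *backstop* for $T$ if
$$\Phi(s):=b^\top s+\tfrac16T[s]^3+\sigma\|s\|^2$$
has a strict local minimizer for every unit vector $b$.

**Lemma 4.7 (Threshold for a backstop).** *Let $T\ne0$ be symmetric. Every backstop satisfies $2\sigma^2\ge\|T\|$, and every $\sigma>0$ with $2\sigma^2>\|T\|$ is a backstop.*

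*Proof.* Put $\tau:=\|T\|$, and choose a unit vector $u$ with $T[u]^3=-\tau$. Since $\|T[u,u]\|\le\tau$, we have $T[u,u]=-\tau u$. Take $b=-u$ and $w:=(2\sigma/\tau)u$. Then
$$\nabla\Phi(w)=(2\sigma^2/\tau-1)u,\qquad\nabla^2\Phi(w)=2\sigma(I+T[u]/\tau)\succeq0.$$
A strict local minimizer $\bar s$ of a cubic has positive definite Hessian [2]. Thus $0<u^\top\nabla^2\Phi(\bar s)u=\tau u^\top(w-\bar s)$. The Hessian is affine, so $\Phi$ is convex on the segment $[\bar s,w]$. It follows that $\nabla\Phi(w)^\top(w-\bar s)\ge0$, and hence $2\sigma^2\ge\tau$.

Conversely, let $2\sigma^2>\tau$ and $\|b\|=1$. On the ball of radius $1/\sigma$, the Hessian is positive definite. On its boundary, $s^\top\nabla\Phi(s)\ge\sigma^{-1}(1-\tau/(2\sigma^2))>0$. The minimizer over the ball is therefore interior and strict. ∎

**Corollary 4.8 (Limits on LM backstop rules).** *Let $\sigma(T)$ be a backstop for each symmetric $T\ne0$. Suppose that every sublevel set of $\sigma(\cdot)$ has an $(m,k)$-formulation. Then, with probability at least $1-2/n$,*
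$$\sigma(G)>\frac{\sqrt{\Lambda(n,k)}}{51\log(2mkn)}.$$

*Proof.* Let $\sigma_0$ be the right side. By Lemma 4.7, $\|T\|\le2\sigma_0^2$ on $\{T:\sigma(T)\le\sigma_0\}$. Since $2/51^2<1/1300$, Theorem 4.3 applies to this set. ∎

**Remark 4.9 (How far $\alpha_{LM}$ can be improved).** Let $h\in\mathbb R^n$ list the operator norms of the slices $T_i$. For $H=0$ and $\|b\|=1$, the value $\alpha_{LM}$ in [9] lies between $\sqrt{3\|h\|/2}$ and $\sqrt{3\|h\|}$. The sublevel sets of the latter rule have $(2n+1,n+1)$-formulations: bound each slice from both sides, and use one arrow matrix for the Euclidean norm.

For $T=G$, with probability tending to one, $\alpha_{LM}=\Theta(\sqrt n)$, while the threshold in Lemma 4.7 is $\Theta(n^{1/4})$. By Corollary 4.8, every rule with polynomially many blocks of order $O(n)$ returns $\Omega(\sqrt n/\log n)$. Larger blocks do help: for $k=n^2$, Theorem 4.5 certifies a backstop of order $n^{3/8}\log^{1/4}n$. The lower bound does not constrain a search over $\sigma$ for one given gradient.

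## 5. Conclusion and Future Work

Within extended formulations, the radial form of the quartic regularizer saves at most a factor of four in the block order of the SOS test. It saves at most a constant factor for the SOS-convexity test. With polynomially many blocks, reducing their order to that of ALMTON costs a polynomial factor in the weight. For Gaussian tensors, (1.1) gives the best certifiable norm bound at every intermediate block order, up to logarithmic factors.

The exact constants in Theorem 3.3 and the logarithmic gap between Theorems 4.3 and 4.5 remain open. Programs in which the Taylor coefficients multiply the decision variables would require a different lower-bound method.

## Appendix A. Proof of the Normalized Factorization

*Proof of Lemma 2.3.* Let $\mathcal F$ be the set of feasible pairs $(\psi,y)$, and fix a point in its relative interior. The kernel of $\mathcal A_j$ at this point lies in its kernel at every point of $\mathcal F$, and hence of $\operatorname{aff}\mathcal F$. Replace $\mathcal V$ by $\operatorname{aff}\mathcal F$, and compress each block to the orthogonal complement of that kernel. The feasible set is unchanged, and Slater's condition now holds.

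Conic duality gives $b_\omega\ge0$ and $B_j(\omega)\succeq0$ such that, on $\mathcal V$,
$$f_\omega(\psi)=b_\omega+\sum_{j=1}^m\langle\mathcal A_j(\psi,y),B_j(\omega)\rangle.$$
For each $\psi\in\mathcal K$, choose a feasible $y$ and set $A_j(\psi):=\mathcal A_j(\psi,y)$. With $A_0:=1$ and $B_0(\omega):=b_\omega$, this is (2.1).

Next, compress both factors in block $j$ to the range of $\sum_\omega B_j(\omega)$. Assemble the blocks into block-diagonal matrices $A(\psi)$ and $B(\omega)$ of order at most $R$. Then $\mathbb E_\omega B\succ0$. Let $W$ maximize $\log\det$ over the convex hull of the $B(\omega)$. First-order optimality gives $\operatorname{Tr}(W^{-1}B(\omega))\le R$, and so $B(\omega)\preceq RW$.

Put $P:=W+\mathbb E_\omega B$. Replace $B$ by $P^{-1/2}BP^{-1/2}$ and $A$ by $P^{1/2}AP^{1/2}$. This preserves the block structure and (2.1), and it gives the first two bounds in (2.2). The new trace of $A(\psi)$ equals the old value of $\langle A(\psi),P\rangle$. That value is a sum of two convex combinations of the numbers $f_\omega(\psi)$, which proves the third bound. Finally, pad each block with zeros to order $k$. ∎

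## References

[1] A. A. Ahmadi, A. Chaudhry, and J. Zhang, *Higher-order Newton methods with polynomial work per iteration*, Adv. Math., 452 (2024).

[2] A. A. Ahmadi and J. Zhang, *Complexity aspects of local minima and related notions*, Adv. Math., 397 (2022).

[3] G. Aubrun, *Partial transposition of random states and non-centered semicircular distributions*, Random Matrices Theory Appl., 1 (2012).

[4] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 3 (2019).

[5] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938).

[6] B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, *A nearly tight sum-of-squares lower bound for the planted clique problem*, SIAM J. Comput., 48 (2019).

[7] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017).

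[8] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Program., 153 (2015).

[9] Y. Cai, W. Zhu, C. Cartis, and G. Zardini, *A globally convergent third-order Newton method via unified semidefinite programming subproblems*, arXiv:2603.09682, 2026.

[10] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Program., 175 (2019).

[11] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, Math. Oper. Res., 46 (2021).

[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013).

[13] S. B. Hopkins, J. Shi, and D. Steurer, *Tensor principal component analysis via sum-of-squares proofs*, COLT, 2015.

[14] D. Huang and J. A. Tropp, *From Poincaré inequalities to nonlinear matrix concentration*, Bernoulli, 27 (2021).

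[15] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300, 2026.

[16] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, STOC, 2015.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[18] G. Paouris and P. Valettas, *A Gaussian small deviation inequality for convex functions*, Ann. Probab., 46 (2018).

[19] O. Silina and J. Zhang, *An unregularized third order Newton method*, arXiv:2209.10051, 2022; revised as J. Zhang, *Third-order Newton methods with semidefinite programming*.

[20] D. Song and P. A. Parrilo, *On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones*, arXiv:2105.02080, 2021.

[21] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015).

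[22] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[23] J. Zhou, X. Liu, J. Nie, and X. Tang, *A tight SDP relaxation for the cubic-quartic regularization problem*, arXiv:2511.00168, 2025.

[24] W. Zhu and C. Cartis, *Global convergence of high-order regularization methods with sums-of-squares Taylor models*, preprint, 2024.

[25] W. Zhu and C. Cartis, *Sufficiently regularized nonnegative quartic polynomials are sum-of-squares*, arXiv:2601.20418, 2026.
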